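# Validating a Feedback Redesign for Nonlinear Systems Subject to Process Noise: Number of Experiments and Worst-Case Failure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear approximation (BLA) of a nonlinear system is often measured to decide whether a controller may be installed or changed. This paper determines what measurements made before the change can guarantee over a finite horizon, without a model structure for the system.

First, consider independent runs with adaptively chosen test signals, a specification that includes an output limit, and a new controller whose output has a conditional density. For every causal system, $M$ runs can certify the probability of those safe trajectories on which the information density between process noise and input is at most $\log M$, and no more. This holds to any given accuracy, after changing $M$ by a factor polynomial in the horizon and the inverse accuracy. One procedure achieves it for all systems. For a stable linear controller, a Gaussian reference and additive Gaussian process noise, the resulting exponent is an explicit integral that does not depend on the nonlinear distortions.

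Second, suppose that only the BLA and the distortion and noise spectra of a time-invariant system are known, for the Gaussian input predicted by a stable linear design. When these spectra tend to zero, a weighted integral of them is the exact worst-case failure rate of the new loop.

**Index Terms:** best linear approximation, nonlinear systems, process noise, feedback, controller validation, directed information.

## I. Introduction

A linear model of a nonlinear system is useful only if the decisions based on it are correct. The BLA framework [1], [2] supplies such a model, together with the level of the nonlinear distortions. Process noise was included in [3]. Pintelon, Schoukens and Lataire [4] treated continuous-time systems in feedback, and proposed to test the linearity hypothesis by repeating the experiment at several reference powers.

A principal decision based on such a test is to close a loop or to retune it. Process noise plays a special role here. During the test it is independent of the applied signal. After the redesign it is fed back into that signal, so the system meets combinations of input and noise that the test may never have produced. What, then, does the test guarantee, and what could a better test guarantee?

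The risk that nonlinear distortions destabilize a loop is estimated from data in [5]. Experiments that validate a new controller before its insertion are given in [6] for linear time-invariant plants. In reinforcement learning the problem is called off-policy evaluation. Importance sampling gives confidence bounds [7], [8], and exponential lower bounds are known for specially constructed partially observed systems with a fixed data-generating policy [9], [10]. Chatterjee and Diaconis [11] showed that importance sampling between two *given* distributions needs a sample size exponential in their relative entropy, provided the log-likelihood ratio concentrates. In the present problem the target distribution is unknown, the experiments can be designed adaptively, and any estimator may be used.

This paper adds the following to [4]–[11].

- Upper and lower bounds on the number of runs are proven for *each* causal system and each controller with conditional densities. They match up to a polynomial factor. The lower bound concerns procedures that are valid without a model structure, and specifications that include an output limit.
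- The exponent is calculated for stable linear controllers, Gaussian references and additive Gaussian process noise. Nonlinear distortions of any size leave it unchanged.
- The curves of a BLA measurement are converted into a guarantee for a stable linear design with a Gaussian reference. For small distortion and noise spectra the guarantee is sharp, including its constant.
- A system is constructed that passes the linearity test of [4] exactly, for every input, and that diverges under arbitrarily weak negative feedback.

Sections II and III define the systems and the experiments. Section IV determines the number of experiments, and Section V the guarantee carried by the BLA. The example is in Section VI and the conclusion in Section VII. The proofs are collected in the appendices.

## II. Class of Nonlinear Systems

The *system* is everything that is already in place: plant, actuator, sensors and any existing feedback. Its input $u$ is the port at which test signals are applied. If a loop with controller $K_0$ exists, $u$ is its reference input. Replacing $K_0$ by $K_1$ then amounts to setting $u=r-(K_1-K_0)y$. Continuous-time systems are included through a zero-order hold and a sampler.

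We write $u^t=(u(1),\ldots,u(t))$ and denote the horizon by $n$.

**Definition 1 (Causal System).** A system consists of a random element $w$ and measurable maps
$$y(t)=\Psi_t(u^t,w),\qquad t=1,\ldots,n.$$
It is *time-invariant* if $y(t)=\psi(u(t),u(t-1),\ldots;\theta^tw)$, where $w$ is a two-sided stationary process and $\theta$ is the time shift. Until Section V, $u(t)=0$ for $t\le0$.

The process noise $w$ collects all internal randomness, including the initial state and the sensor noise. No stability, continuity or fading memory is assumed.

**Definition 2 (Redesigned Loop).** The new controller draws $u(t)$, given the past and $w$, from a known density $q_t(\,\cdot\mid u^{t-1},y^{t-1})$ with respect to a fixed $\sigma$-finite measure $du(t)$. The resulting probability law is denoted by $Q$.

This covers any strictly causal nonlinear controller to which a nondegenerate Gaussian reference is added. With counting measure, it also covers deterministic quantized controllers.

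**Definition 3 (Information Density).** With $y=\Psi(u,w)$, put
$$\pi_t(u,w)=\prod_{s=1}^tq_s\big(u(s)\mid u^{s-1},y^{s-1}\big),\qquad c_t(u)=\mathbb E_w\{\pi_t(u,w)\},\qquad L_t=\frac{\pi_t}{c_t}. \tag{1}$$
Set $L_t=0$ where $c_t\in\{0,\infty\}$. The information density is $\log L_n$.

Under $Q$, $\pi_t$ is the density of $u^t$ given $w$, and $c_t$ is its marginal density. Hence the mean of $\log L_n$ is the mutual information between $w$ and $u^n$. By (1), it also equals the directed information [12] from the past outputs to the input.

The value of $\pi_t$ can be computed from a measured record $(u^t,y^{t-1})$. The density $c_t$ is unknown.

## III. Class of Experiments

**Definition 4 (Specification).** A specification is a measurable set $A$ of records $(u^n,y^n)$ contained in $\{\max_{t\le n}|y(t)|\le b\}$ for some $b<\infty$.

**Definition 5 (Validation Procedure).** In one *run*, a waveform $u^n$ is fixed beforehand and applied, and $y^n$ is recorded. Each run has a fresh independent copy of $w$. A procedure with budget $M$ performs at most $M$ runs and returns a number $\hat p$. Each waveform may depend on all previous runs and on auxiliary randomness. The procedure is *$\delta$-valid* if
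$$\Pr\{\hat p>Q(A)\}\le\delta\quad\text{for every system.}$$

Thus $\hat p$ is a lower confidence bound on the probability that the new loop meets its specification. Repeated multisines, changes of the reference power and iterative learning experiments are all admissible. Only closing the new loop is excluded.

## IV. Number of Experiments

### A. Main Result

For a given system, controller and specification, define
$$p(\gamma)=Q\big(A\cap\{L_n\le\gamma\}\big). \tag{2}$$
This function increases to $Q(A)$ as $\gamma\to\infty$.

**Theorem 1 (What $M$ Runs Can Certify).** Consider Definitions 1–5, and let $0<\delta<1/2$ and $\gamma\ge1$.

1. There is a $\delta$-valid procedure, not depending on the system, with budget at most
$$\kappa\gamma,\qquad \kappa=c\,n^3\delta^{-6}\log(1/\delta),$$
where $c$ is an absolute constant, such that for every system
$$\Pr\{\hat p\ge p(\gamma)-\delta\}\ge1-\delta. \tag{3}$$
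2. For every $\delta$-valid procedure with budget $M$, and for every system,
$$\Pr\{\hat p>p(\gamma)\}\le\delta+M/\gamma. \tag{4}$$
3. If validity is required only for time-invariant systems, then (4) holds for every time-invariant system with $M/\gamma$ replaced by $nM/\gamma$.

*Proof:* See Appendix A.

Consequently, $M\ge\kappa$ runs can certify $p(M/\kappa)-\delta$, while no procedure certifies more than $p(M/\delta)$, except with probability $2\delta$.

The lower bound holds for each system separately. It applies even when the true system is linear, because the experimenter has to establish that fact from data.

### B. The Procedure

The procedure builds an input of the new loop one sample at a time. It replays the part already built, and weights the responses by how likely they are to have made the controller produce it.

Fix an integer $K$ and a threshold $\Gamma\ge1$. One *pass* starts from $g_0=1$ and produces $u(1),\ldots,u(n)$ together with numbers $g_1,\ldots,g_n$. Records with excessive weight are discarded through
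$$\chi_t(u,w)=\mathbf 1\{\pi_s(u,w)\le\Gamma g_s\text{ for }s=1,\ldots,t\},\qquad\chi_0=1.$$

For $t=1,\ldots,n$, perform the following steps.

1. Apply $u^{t-1}$, continued arbitrarily, in $K$ runs. Denote their unobserved noises by $w_{t,1},\ldots,w_{t,K}$.
2. From the records compute, as a function of $u(t)$,
$$\hat f_t=\frac1K\sum_{i=1}^K\chi_{t-1}(u,w_{t,i})\,\pi_t(u,w_{t,i}). \tag{5}$$
3. Draw $u(t)$ from the density proportional to $\hat f_t$, or from a fixed density if $\hat f_t$ has zero integral. Let $g_t$ be $g_{t-1}$ times the value of that density at $u(t)$.

Finally, apply $u^n$ in $K$ further runs. Let $\hat m_A$ be the average of $\chi_n\pi_n\mathbf 1_A$ over these runs. The score of the pass is
$$W=\min\{1,\hat m_A/g_n\}. \tag{6}$$
The procedure averages the scores of independent passes and subtracts $\delta/4$.

Truncated weights are used for confidence bounds in [8]. Approximating a marginal density by a random mixture is the soft covering idea of [13]. The additional difficulty here is that a noise realization cannot be reused with another input, and that the natural truncation level $\Gamma c_t$ is unknown. The pass therefore truncates against its own sampling density $g_t$.

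### C. Impact of Process Noise and Nonlinear Distortions

From here on all signals are scalar. A filter is called *stable* if it is causal with an exponentially decaying impulse response. Spectra are normalized so that the variance is $\frac1{2\pi}\int_{-\pi}^{\pi}S\,d\omega$.

**Assumption 1 (Linear Redesign).** The new loop is $u=r-Cy$, where $C\neq0$ is stable and strictly causal. The reference is $r=H_r\nu$, where $\nu$ is unit white Gaussian noise independent of $w$. Both $H_r$ and $1/H_r$ are stable, and $S_r=|H_r|^2$.

Fix $\delta$ and a sequence of specifications $A_n$. A rate $R>0$ is called:

- *sufficient* if some $\delta$-valid procedures with budgets $e^{nR}$ give $\hat p\ge Q(A_n)-\delta-o(1)$ with probability at least $1-\delta$;
- *useless* if all $\delta$-valid procedures with budgets $e^{nR}$ give $\hat p\le o(1)$ with probability at least $1-\delta-o(1)$.

**Theorem 2 (Critical Exponent).** Let Assumption 1 hold, with $C$ initially at rest.

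1. Suppose that $y=f(u)+v$, where $f$ is any deterministic causal operator and $v$ is stably filtered white Gaussian noise with spectrum $S_{\rm P}$. Put
$$I=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{|C|^2S_{\rm P}}{S_r}\Big)d\omega. \tag{7}$$
Then every $R>I$ is sufficient and every $R<I$ is useless.
2. For an arbitrary system, suppose that $Q\{\sum_{t\le n}(y-f(u))^2(t)\le n\sigma^2\}\to1$ for some deterministic causal $f$. Then every $R>\frac12\log\lambda$ is sufficient, where $\lambda=1+\sigma^2\max|C|^2/\min S_r$.

*Proof:* See Appendix B.

The operator $f$ is absent from (7). Nonlinear distortions are reproduced when an input is replayed, so they do not affect the exponent. Process noise is not reproduced. If $I>0$, the horizon that can be certified grows only as $(\log M)/I$.

## V. Guarantee Carried by the Best Linear Approximation

We now ask what follows from the usual BLA curves alone, taking them as exactly known.

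**Assumption 2 (Test and Switch-Over).** The system is time-invariant and Assumption 1 holds. The design model $G$ and the filter $1/(1+CG)$ are stable. The test signal is
$$u=He,\qquad H=\frac{H_r}{1+CG},\qquad S_u=|H|^2, \tag{8}$$
where $e$ is two-sided unit white Gaussian noise independent of $w$. Under the law $P$ of this test, $y$ has zero mean, finite variance and a spectral density.

Under $Q$, the test runs up to $t=0$ and the new loop operates from $t=1$. The transfer is bumpless: $r(t)$ is defined as $u(t)+(Cy)(t)$ for $t\le0$, and is continued by $(H_r^{-1}r)(t)=\nu(t)$ for $t\ge1$, with $\nu$ independent of the test.

The spectrum in (8) is the one that the linear design predicts for $u$. As in [4], the test response splits into mutually uncorrelated processes,
$$y=G_{\rm BLA}u+y_{\rm S}+y_{\rm P},\qquad G_{\rm BLA}=S_{yu}/S_u,\qquad y_{\rm P}=y-\mathbb E\{y\mid u\}.$$
Let $S_{\rm S}$ and $S_{\rm P}$ be the spectra of the nonlinear distortion $y_{\rm S}$ and the observed process noise $y_{\rm P}$. Define
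$$D=\frac1{4\pi}\int_{-\pi}^{\pi}\Big|\frac{C}{1+CG}\Big|^2\Big(|G_{\rm BLA}-G|^2+\frac{S_{\rm S}+S_{\rm P}}{S_u}\Big)d\omega. \tag{9}$$
The last fraction corresponds to the total variance of a one-period frequency response measurement. For the system class of [4], it can be estimated with random phase multisines.

**Theorem 3 (Worst-Case Failure Rate).** Let Assumption 2 hold.

1. For every event $A$ determined by the signals up to time $n$, with $P(A)>0$,
$$Q(A)\ge\exp\Big(-\frac{nD+\mathcal H(P(A))}{P(A)}\Big), \tag{10}$$
where $\mathcal H(x)=-x\log x-(1-x)\log(1-x)$.
2. Let $F_{\rm S},F_{\rm P}$ be stable filters, not both zero. Let $\mathbb S_\varepsilon$ be the set of all systems satisfying Assumption 2 with
$$G_{\rm BLA}=G,\qquad S_{\rm S}=\varepsilon^2|F_{\rm S}|^2,\qquad S_{\rm P}=\varepsilon^2|F_{\rm P}|^2,$$
and let $D_\varepsilon$ be their common value of (9). Let the output limits satisfy $b_\varepsilon/\sqrt{\log(1/\varepsilon)}\to\infty$ and $\log b_\varepsilon=o(\varepsilon^{-1/2})$. Then, for every $s>0$,
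$$\lim_{\varepsilon\to0}\ \inf_{\mathbb S_\varepsilon}\ Q\big\{|y(t)|\le b_\varepsilon\text{ for }1\le t\le s/D_\varepsilon\big\}=e^{-s}. \tag{11}$$

*Proof:* See Appendix C.

By (10), a property that holds with high probability during the test also holds with high probability in the new loop, as long as $nD\ll1$. By (11), the worst-case survival curve is asymptotically exponential with rate exactly $D$.

For example, an integrand in (9) of $-60$ dB over one tenth of the band, and zero elsewhere, gives $1/D=2\cdot10^7$ samples.

Inequality (10) rests on the standard Gaussian change of measure. The useful observation is that the relative entropy of $P$ with respect to $Q$ is an average over the test, and is therefore a measured quantity. The main work lies in (11). The extremal systems are deliberately adversarial, and their memory grows as $\varepsilon\to0$.

The choice $F_{\rm S}=0$ is allowed. Equality of the total variance and the noise variance therefore gives no additional protection: in (11), process noise counts as much as distortion with the same spectrum.

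## VI. Example

Changing the reference power does not remove the difficulty. Let $w$ be white Gaussian noise, $\xi(t)=\operatorname{sgn}w(t)$ with $\operatorname{sgn}0=1$, and $\sigma>0$. Consider
$$\begin{aligned}y(t)&=u(t)+\sigma\sqrt{x(t)}\,\xi(t),\\ x(t+1)&=0.45+0.55\,x(t)\big[1-\xi(t-1)\operatorname{sgn}u(t)\big].\end{aligned} \tag{12}$$

**Property 1 (Undetected Input–Noise Interaction).**

1. For every input independent of $w$, the steady state of (12) satisfies $\mathbb E\{y\mid u\}=u$. Given $u$, the residual $y-u$ is white with variance $\sigma^2$.
2. Let $u(t)=r(t)-\alpha y(t-1)$, where $r$ is nondegenerate white Gaussian noise independent of $w$. For every $0<\alpha<1/2$ and every initial state with $x\ge0.45$, $|y(t)|\to\infty$ almost surely.

*Proof:* See Appendix D.

For every spectrum and set-point, the BLA equals one, the distortion is zero, and the output noise spectrum is the same. Table I of [4] therefore reports neither a Type I nor a Type II nonlinearity. The linear model predicts stability for all $|\alpha|<1$.

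## VII. Conclusion

When no model structure is assumed, the cost of validating a controller before its insertion is set by the information that the new loop carries from the process noise to the input. This holds system by system, up to a polynomial factor. For additive Gaussian noise and a linear redesign the exponent is (7), whatever the nonlinear distortions. If only the BLA curves are retained, distortion and process noise contribute alike, and (9) is the asymptotically exact worst-case failure rate.

All guarantees concern a finite horizon. Prior knowledge, such as a gain bound or a parametric structure, can give stronger ones. The factor $\kappa$ has not been optimized.

## Appendix A: Proof of Theorem 1

### A. Mean Score of a Pass

Draw the table of noises $(w_{t,i})$, with rows $t=1,\ldots,n+1$, in advance. Given the table, the rules of Section IV-B define $g_t$ for every $u^t$, and $g_t$ is the probability density of the input that the pass produces. Both $g_t$ and $\chi_t$ depend only on rows $1,\ldots,t$.

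Below, $\mathbb E$ averages over the table and $\mathbb E_w$ over an independent $w$. Define
$$m_t=\mathbb E_w\{\chi_t\pi_t\},\qquad m_A=\mathbb E_w\{\chi_n\pi_n\mathbf 1_A\},$$
$$k_t=\mathbb E_w\big\{\chi_{t-1}\pi_t\mathbf 1\{\pi_t\le\Gamma c_t\}\big\},\qquad\Delta_t=(k_t-g_t)^+.$$
Set $m_0=c_0=1$, $\Delta_0=0$ and $\beta=\sqrt{\Gamma/K}$. Clearly $m_t\le c_t$, $k_t\le c_t$ and $m_A\le m_n$.

By (6),
$$\mathbb EW=\mathbb E\int\min(g_n,\hat m_A)\,du^n\le\mathbb E\int m_A\,du^n\le Q(A). \tag{13}$$
We show that, for every $0<\eta\le1$,
$$\mathbb EW\ge p(\gamma)-\frac{\gamma}{\eta\Gamma}-\eta-(2n+1)\beta. \tag{14}$$

*Step 1: comparison of the two truncations.* If $m_t>g_t$, then $g_t<c_t$. In that case $\chi_t=1$ implies $\pi_t\le\Gamma c_t$, so that $m_t\le k_t$. Hence, at every point,
$$(m_t-g_t)^+\le\Delta_t. \tag{15}$$

*Step 2: one stage.* Fix $u^{t-1}$ and the rows before $t$. Let $\hat k_t$ and $\hat m_{t-1}$ be the sample versions of $k_t$ and $m_{t-1}$ computed from row $t$. Then $\hat k_t\le\hat f_t$ and $\int\hat f_t\,du(t)=\hat m_{t-1}$. Moreover, $g_t=g_{t-1}\hat f_t/\hat m_{t-1}$ whenever $\hat m_{t-1}>0$. Therefore
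$$\Delta_t\le|k_t-\hat k_t|+(\hat f_t-g_t)^+,$$
and, by (15),
$$\int(\hat f_t-g_t)^+du(t)=(\hat m_{t-1}-g_{t-1})^+\le\Delta_{t-1}+|\hat m_{t-1}-m_{t-1}|.$$

A variable with values in $[0,a]$ and mean $m$ has variance at most $am$. Writing $\mathbb E_t$ for the average over row $t$, we obtain
$$\mathbb E_t|k_t-\hat k_t|\le\beta c_t,\qquad \mathbb E_t|\hat m_{t-1}-m_{t-1}|\le\beta\sqrt{g_{t-1}c_{t-1}}.$$
Since $\int c_t\,du(t)=c_{t-1}$, it follows that
$$\mathbb E_t\int\Delta_t\,du(t)\le\Delta_{t-1}+\tfrac\beta2(3c_{t-1}+g_{t-1}). \tag{16}$$

*Step 3: stopping.* Let $\tau$ be the first $t\ge1$ with $g_t<\eta c_t$, and $\tau=\infty$ if there is none. The event $\{\tau\ge t\}$ depends only on $u^{t-1}$ and the rows before $t$. Multiply (16) by its indicator, integrate, and sum over $t$. The sum telescopes to
$$\sum_{t=1}^n\mathbb E\int_{\tau=t}\Delta_t\,du^t+\mathbb E\int_{\tau>n}\Delta_n\,du^n\le2n\beta. \tag{17}$$
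The events $\{\tau=t\}$ are disjoint, and the $c_t$ are marginals of $c_n$. Hence
$$\sum_{t=1}^n\int_{\tau=t}g_t\,du^t\le\eta\sum_{t=1}^n\int_{\tau=t}c_t\,du^t\le\eta. \tag{18}$$

*Step 4: coverage.* Draw $(u,w)$ from $Q$, independently of the table, and put
$$E=A\cap\{\max_{t\le n}L_t\le\eta\Gamma\}.$$
Almost surely on $E$, we have $\pi_s\le\eta\Gamma c_s\le\Gamma g_s$ for all $s<\tau$, $s\le n$. Thus $E\cap\{\tau=t\}$ implies $\chi_{t-1}=1$ and $\pi_t\le\Gamma c_t$, while $E\cap\{\tau>n\}$ implies $\chi_n=1$. Consequently,
$$Q(E)\le\sum_{t=1}^n\mathbb E\int_{\tau=t}k_t\,du^t+\mathbb E\int_{\tau>n}m_A\,du^n.$$
Now $k_t\le g_t+\Delta_t$, and $m_A\le\min(g_n,m_A)+\Delta_n$ by (15). Using (17) and (18),
$$Q(E)\le\eta+2n\beta+\mathbb E\int\min(g_n,m_A)\,du^n.$$
As in Step 2, $\mathbb E_{n+1}|\hat m_A-m_A|\le\beta\sqrt{g_nc_n}$. The last term is therefore at most $\mathbb EW+\beta$.

*Step 5: removal of the maximum.* Let $P^*$ be the law under which $u$ has density $c_n$ and is independent of $w$. Then $dQ/dP^*=L_n$. Under $P^*$, $L_t$ is a nonnegative supermartingale for the filtration $\sigma(w,u^t)$, starting from one. The maximal inequality gives
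$$Q\{L_n\le\gamma,\ \max_tL_t>\eta\Gamma\}\le\gamma P^*\{\max_tL_t>\eta\Gamma\}\le\frac\gamma{\eta\Gamma}.$$
Hence $Q(E)\ge p(\gamma)-\gamma/(\eta\Gamma)$, which proves (14).

### B. Proof of Statement 1

Choose
$$\eta=\delta/8,\qquad\Gamma=\gamma/\eta^2,\qquad K=\lceil16(2n+1)^2\Gamma/\delta^2\rceil.$$
By (13) and (14), $p(\gamma)-\delta/2\le\mathbb EW\le Q(A)$ for every system.

Take $J=\lceil8\delta^{-2}\log(1/\delta)\rceil$ independent passes. Since $0\le W\le1$, Hoeffding's inequality shows that each one-sided deviation of the average by more than $\delta/4$ has probability at most $\delta$. This gives both $\delta$-validity and (3). The number of runs is $J(n+1)K\le\kappa\gamma$.

### C. Proof of Statements 2 and 3

Given a system $\Psi$, fix $y^*$ with $|y^*|>b$. Let $\Psi'$ coincide with $\Psi$, except that it outputs $y(n)=y^*$ when $L_n(u,w)>\gamma$. Here $L_n$ is the function (1) belonging to $\Psi$. The system $\Psi'$ is causal.

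A record of $\Psi'$ lies in $A$ only if no replacement occurs. In that case the record and its weight $\pi_n$ are those of $\Psi$, and $L_n\le\gamma$. The redesigned loop around $\Psi'$ therefore satisfies $Q'(A)\le p(\gamma)$.

On the other hand, $\mathbb E_w\{L_n(u,w)\}\le1$ for *every* fixed waveform $u$. A replacement thus occurs in a run with probability at most $1/\gamma$, however the waveform was chosen from earlier runs.

Apply the procedure to $\Psi$ and $\Psi'$ with the same noises and the same auxiliary randomness. The results agree except with probability $M/\gamma$. Validity for $\Psi'$ now gives (4).

If $\Psi$ is time-invariant, let $\Psi'$ instead output $y^*$ at every time $t$ for which
$$L_n\big((u(t-n+1),\ldots,u(t)),\ \theta^{t-n}w\big)>\gamma.$$
This system is causal and time-invariant. At $t=n$ the condition is the previous one, so again $Q'(A)\le p(\gamma)$. By stationarity of $w$, each run contains a replacement with probability at most $n/\gamma$. The same coupling proves Statement 3. ∎

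## Appendix B: Proof of Theorem 2

Apply Theorem 1 with $\gamma=e^{nR'}$, where $R'$ lies strictly between $R$ and the claimed threshold. It suffices to show that $\log L_n=nI+o_P(n)$ in Statement 1, and that $\log L_n\le\frac n2\log\lambda+o_P(n)$ in Statement 2. Orders in probability refer to $Q$.

Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. Let $\Sigma_r$ be the covariance of $r^n$, and $C_n$ the strictly lower triangular Toeplitz matrix of $C$. Then $\pi_n=\varphi_{\Sigma_r}(u+C_ny)$. Put $x=u+C_nf(u)$.

*Statement 1.* Here $\pi_n=\varphi_{\Sigma_r}(x+C_nv)$. Averaging over $v$ gives $c_n=\varphi_{\Sigma_x}(x)$, with $\Sigma_x=\Sigma_r+C_n\Sigma_vC_n^T$. Under $Q$ we have $x=r-C_nv$, and
$$\log L_n=\tfrac12\log\frac{\det\Sigma_x}{\det\Sigma_r}+\tfrac12\big(x^T\Sigma_x^{-1}x-r^T\Sigma_r^{-1}r\big).$$
Both quadratic forms are $\chi^2_n$ distributed, so their difference is $O_P(\sqrt n)$.

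The eigenvalues of $\Sigma_r$ and $\Sigma_x$ lie in a fixed compact subset of $(0,\infty)$. By Szegő's theorem for sums and products of Toeplitz matrices with summable coefficients [14], $n^{-1}\log\det$ converges to the mean logarithm of the symbol. The symbols are $S_r$ and $S_r+|C|^2S_{\rm P}$, which gives (7).

*Statement 2.* The map $u\mapsto x$ shifts each coordinate by a function of the earlier ones. Hence $\tilde c(u)=\varphi_{\lambda\Sigma_r}(x)$ is a probability density, and $Q\{\tilde c/c_n>n\}\le1/n$ by Markov's inequality.

Let $T$ be the inverse of the lower Cholesky factor of $\Sigma_r$. Put $\tilde\nu=Tr$ and $z=TC_n(y-f(u))$, so that $Tx=\tilde\nu-z$. The variable $z(t)$ is determined by $(w,r^{t-1})$, while $\tilde\nu(t)$ is standard normal and independent of that pair.

With probability tending to one, $\|z\|^2\le n(\lambda-1)$. Stopping the martingale $\sum z(t)\tilde\nu(t)$ before this energy is exceeded shows that it is $O_P(\sqrt n)$. Thus $\|Tx\|^2\le n\lambda+o_P(n)$, and
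$$\log\frac{\pi_n}{\tilde c}=\frac n2\log\lambda+\frac{\|Tx\|^2}{2\lambda}-\frac{\|\tilde\nu\|^2}2\le\frac n2\log\lambda+o_P(n).$$
Since $L_n=(\pi_n/\tilde c)(\tilde c/c_n)$, the claim follows. ∎

## Appendix C: Proof of Theorem 3

### A. The Guarantee

Under either law put
$$e=H^{-1}u,\qquad d=y-Gu,\qquad h=-H_r^{-1}Cd.$$
Then $u+Cy=H_r(e-h)$. Hence, under $Q$,
$$e(t)=\nu(t)+h(t),\qquad t\ge1. \tag{19}$$
Since $C$ is strictly causal, $h(t)$ is determined by $w$ and the earlier values of $e$. Given these, $e(t)$ has law $N(0,1)$ under $P$ and $N(h(t),1)$ under $Q$. The relative entropy up to time $n$ is therefore
$$\mathrm{KL}(P\|Q)=\tfrac12\sum_{t=1}^n\mathbb E_P\{h^2(t)\}=nD.$$
The last equality holds because $d$ has spectrum $|G_{\rm BLA}-G|^2S_u+S_{\rm S}+S_{\rm P}$ under $P$.

The data processing inequality for $\mathbf 1_A$ gives $nD\ge-\mathcal H(P(A))-P(A)\log Q(A)$, which is (10).

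Now let $n=\lfloor s/D_\varepsilon\rfloor$, which is of order $\varepsilon^{-2}$. Let $b=b_\varepsilon$, and let $A$ be the event in (11). Under $P$, $Gu$ is a fixed stationary Gaussian process, so $\max_{t\le n}|Gu|=O_P(\sqrt{\log n})=o_P(b)$. Also,
$$P\{\max_{t\le n}|d|>b/2\}\le4n\,\mathbb E_P\{d^2\}/b^2=O(b^{-2}).$$
Hence $P(A)\to1$ uniformly on $\mathbb S_\varepsilon$. By (10), the lower limit in (11) is at least $e^{-s}$.

### B. Construction of Extremal Systems

The system below occasionally emits a weak signal. It checks, with Wald's sequential probability ratio test [15], whether that signal returns at its input. Probing a loop with a private signal is also the principle of dynamic watermarking [16].

Let $j$ range over those types in $\{{\rm S},{\rm P}\}$ for which $F_j\ne0$. Removing a pure delay, we may assume that the impulse response satisfies $F_j(0)\ne0$. Put $B_j=-H_r^{-1}CF_j$. These filters are stable, strictly causal and nonzero, and
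$$D_\varepsilon=\tfrac12\varepsilon^2\sum_j\|B_j\|_2^2.$$

Fix $\eta>0$; constants below may depend on it. Put $\mu=\varepsilon^{1/4}$ and $\ell=\lceil1/\varepsilon\rceil$. Let $w$ be unit white Gaussian noise, let $\rho$ be the median of $|w(0)|$, and define
$$\xi_{\rm S}(t)=\operatorname{sgn}(|e(t)|-\rho),\qquad\xi_{\rm P}(t)=\operatorname{sgn}w(t).$$

A *marker* of type S occurs at $t_0$ if $|e(t_0)|\le\zeta_{\rm S}$. One of type P occurs if $|w(t_0)|\le\zeta_{\rm P}$. Their probabilities $p_j$ under $P$ are fixed below. A marker of type $j$ starts an *episode*, with
$$z(t)=\sum_{t_0<k<t}B_j(t-k)\xi_j(k),\qquad X_i=\sum_{t=t_0+1}^{t_0+i}\Big(\mu z(t)e(t)-\tfrac12\mu^2z^2(t)\Big).$$
Note that $|z|\le\|B_j\|_1$. Let $\tau$ be the smaller of $\ell$ and the first $i$ with $X_i\notin(-\eta,5\log b)$.

The episode requests power $\mu^2$ at the times $t_0+1,\ldots,t_0+\tau$. If $X_\tau\ge5\log b$, it also requests a *pulse* of power $b^4$ at time $t_0+\tau+1$. Let $a_j(t)\ge0$ be the square root of the total power requested at time $t$ by episodes of type $j$. The system is
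$$y=Gu+\sum_jF_j(a_j\xi_j). \tag{20}$$
It is time-invariant. Each $a_j(t)$ is a bounded function of finitely many values of $(e,w)$ before time $t$.

### C. Behavior During the Test

Under $P$, an episode is independent of its marker, and its law does not depend on the $p_j$. Hence
$$\mathbb E_P\{a_j^2\}=p_j\mathcal E_j,\qquad\mathcal E_j=\mu^2\mathbb E_P\{\tau\}+b^4P\{\text{pulse}\}.$$
We claim that, for some constant $c'>0$,
$$c'\le\mathcal E_j\le\frac{2\eta+o(1)}{\|B_j\|_2^2}. \tag{21}$$

For the lower bound, take a sufficiently small constant $c''$. During the first $c''/\mu^2$ steps, the drift of $X$ has magnitude at most $\eta/2$. By Doob's inequality, its martingale part stays below $\eta/2$ in magnitude with probability at least $1/2$. Thus $\mu^2\mathbb E_P\{\tau\}\ge c''/2$.

For the upper bound, $e^{X_i}$ is a martingale, so $b^4P\{\text{pulse}\}\le1/b\to0$. The expected largest increment of $X$ in absolute value is $O(\mu\sqrt{\log\ell})=o(1)$. Optional stopping gives
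$$\tfrac12\mu^2\,\mathbb E_P\sum_{i\le\tau}z^2(t_0+i)=-\mathbb E_P\{X_\tau\}\le\eta+o(1). \tag{22}$$

Let $\tilde z$ be the response of $B_j$ to the sequence $\xi_j(k)\mathbf 1\{t_0<k\le t_0+\tau\}$. The terms of this sequence are orthogonal, so $\mathbb E_P\|\tilde z\|_2^2=\|B_j\|_2^2\,\mathbb E_P\{\tau\}$. Up to time $t_0+\tau$ we have $\tilde z=z$. The remaining tail of $\tilde z$ has $\ell^2$ norm bounded by a constant, because $B_j$ decays exponentially. Together with (22), this proves (21).

Choose $p_j=\varepsilon^2/\mathcal E_j$, and let $p=\sum_jp_j$. By (21),
$$p=O(\varepsilon^2),\qquad\liminf_{\varepsilon\to0}np\ge s/\eta. \tag{23}$$

The variables $e(t),\xi_{\rm S}(t),\xi_{\rm P}(t)$ have zero mean, are mutually uncorrelated, and are independent of the past. Hence $e$ and the sequences $a_j\xi_j$ are mutually uncorrelated and white, the latter with variance $\varepsilon^2$. Further, $a_{\rm S}\xi_{\rm S}$ is a function of $u$ alone. Finally, $\mathbb E\{a_{\rm P}\xi_{\rm P}\mid u\}=0$, because $w(t)$ is independent of $u$ and of the earlier noise jointly.

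The system (20) thus has exactly the prescribed three curves, and belongs to $\mathbb S_\varepsilon$.

### D. Behavior in the New Loop

*Step 1: an auxiliary law.* Define $\tilde Q$ by replacing $h$ in (19) with $\tilde h$. Here $\tilde h(t)=\mu z(t)$ if the most recent marker before $t$ has $t_0\ge1$ and $t\le t_0+\tau$, with $z$ and $\tau$ taken from its episode. Ties are resolved in favor of type S. In all other cases $\tilde h(t)=0$.

Shifting a centered normal variable does not increase the probability of a centered interval. Under $\tilde Q$, markers of type $j$ therefore have conditional probability at most $p_j$, with equality when $\tilde h(t)=0$. The two types are conditionally independent. By (23), the number $N$ of markers in $[1,n]$ has a bounded second moment.

Call two markers at distance at most $\ell+1$ a *collision*. The probability of a collision in $[1,n]$, or of a marker in $[-\ell,0]$, is $O(\ell p)=o(1)$.

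*Step 2: comparison with $Q$.* Put $T=0$ if there is a marker in $[-\ell,0]$. Otherwise let $T$ be the minimum of $n$, the first positive pulse time, and the first time at which a collision between markers at positive times is completed.

For $1\le t\le T$, the difference $h(t)-\tilde h(t)$ has two parts. The first is the response of the $B_j$ to the values $a_j(k)\xi_j(k)$ with $k\le0$. Its expected squared $\ell^2$ norm is $O(\varepsilon^2)$. The second consists of the tails of finished episodes, each of $\ell^2$ norm $O(\mu)$. For the process $(e,w)$ stopped at $T$, it follows that
$$\mathrm{KL}(\tilde Q\|Q)=\tfrac12\mathbb E_{\tilde Q}\sum_{t=1}^T(h-\tilde h)^2(t)=O\big(\varepsilon^2+\mu^2\mathbb E_{\tilde Q}\{N^2\}\big)\to0. \tag{24}$$
By Pinsker's inequality, the two stopped laws differ by $o(1)$ in total variation.

*Step 3: one episode.* Under $\tilde Q$, an episode obeys $e=\nu+\mu z$ unless another marker interrupts it, which has probability $O(\ell p)$. Consider the uninterrupted dynamics. Then $X$ has increments $\mu z\nu+\frac12\mu^2z^2$, so $e^{-X_i}$ is a martingale. Hence
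$$\Pr\{X_\tau\le-\eta\}\le e^{-\eta},\qquad\tfrac12\mu^2\,\mathbb E\sum_{i\le\tau}z^2(t_0+i)=\mathbb E\{X_\tau\}\le5\log b+o(1).$$

Let $k_0$ be the first lag with $B_j(k_0)\ne0$. Then $z(t+k_0)$ equals $B_j(k_0)\xi_j(t)$ plus a function of the past before $t$. For small $\mu$, the conditional variance of $\xi_j(t)$ is at least $1/2$. Since $z$ is bounded, shifting the sum by $k_0$ gives
$$\mathbb E\sum_{i\le\tau}z^2(t_0+i)\ge\tfrac12B_j^2(k_0)\,\mathbb E\{\tau\}-O(1).$$
Thus $\mathbb E\{\tau\}=O(\mu^{-2}\log b)$, and $\Pr\{\tau=\ell\}=O(\varepsilon^{1/2}\log b)\to0$. The episode therefore produces a pulse with probability at least $1-e^{-\eta}-o(1)$.

*Step 4: many episodes.* Call $t\ge1$ *idle* if no marker occurred at a positive time in $[t-\ell-1,t-1]$. At an idle time $\tilde h(t)=0$. Given the past, an uninterrupted episode ending in a pulse starts there with probability at least $p(1-e^{-\eta}-o(1))$. The outcome is known before the next idle time.

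The interval $[1,n-\ell-1]$ contains at least $n-(N+1)(\ell+1)=n-o_P(n)$ idle times. By (23),
$$\limsup_{\varepsilon\to0}\tilde Q\{\text{no pulse in }[1,n]\}\le\exp\big(-s(1-e^{-\eta})/\eta\big). \tag{25}$$

*Step 5: a pulse violates the limit.* Outside the exceptional events of Step 1, the first pulse in $[1,n]$, if there is one, occurs at $T$. It contributes $\pm F_j(0)b^2$ to $y(T)$.

Since $\tilde h=O(\mu)$, the term $Gu=GHe$ is $O_P(\sqrt{\log n})$ uniformly on $[1,n]$. The other terms of (20) contribute $O(\mu)+O_P(\varepsilon)$. Hence a pulse implies $|y(T)|>b$, apart from an event of vanishing $\tilde Q$-probability.

The event $\{T\ge1,\ |y(T)|>b\}$ depends only on the stopped process. By (24), the right side of (25) therefore bounds $\limsup Q(A)$. Letting $\eta\to0$ proves (11). ∎

## Appendix D: Proof of Property 1

*Statement 1.* For fixed $u$, the brackets in (12) are independent and equal $0$ or $2$ with equal probability. The steady state $x(t)$ has mean $0.45\sum_{i\ge0}0.55^i=1$, and depends only on the $\xi(k)$ with $k\le t-2$. Given $u$, the sequence $\sqrt{x(t)}\,\xi(t)$ is thus a martingale difference sequence with unit variance.

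*Statement 2.* Call $t$ *good* if
$$\operatorname{sgn}u(t)=-\xi(t-1)\quad\text{and}\quad|u(t)|\le2\alpha\sigma\sqrt{x(t)}.$$
At a good time, $x(t+1)\ge1.1\,x(t)$, the output $y(t)$ has the sign $\xi(t)$, and
$$(1-2\alpha)\sigma\sqrt{x(t)}\le|y(t)|\le(1+2\alpha)\sigma\sqrt{x(t)}.$$
It follows that $t+1$ is good whenever $|r(t+1)|<\alpha(1-2\alpha)\sigma\sqrt{x(t)}$. Given a good time, all later times are therefore good with probability at least
$$\prod_{i\ge0}\Pr\Big\{|r(0)|<\alpha(1-2\alpha)\sigma\sqrt{0.45\cdot1.1^i}\Big\}>0.$$
In that case the event $E=\{|y(t)|\to\infty\}$ occurs.

Fix $b$. If $|y(t-1)|\le b$, then $t$ is good with a conditional probability bounded away from zero, because $r(t)$ is Gaussian and $x(t)\ge0.45$.

On the event that $|y(t)|\le b$ infinitely often, the conditional probability of $E$ given the past therefore does not tend to zero. By Lévy's zero–one law, $E$ occurs almost surely on that event. The two events are disjoint, so the former has probability zero. This holds for every integer $b$, which proves the claim. ∎
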